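# Optimal Recording Time for Inferring Integrate-and-Fire Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of noisy leaky integrate-and-fire neurons are a standard mechanistic model of spike train data. Their membrane potentials are hidden, and existing methods for learning their connectivity have no finite-sample guarantee. We give a polynomial-time algorithm that uses one recording of the spike times of $n$ neurons. With high probability it reports no false synapse, and it finds every synapse of strength at least $\varepsilon\ge 1/n$, with its sign, from a recording of length $O(\varepsilon^{-2}\log n)$. This length is optimal, even for methods that observe all membrane potentials. The synaptic waveforms, leak rates and noise covariance are unknown, and no sparsity, weak coupling, stationarity or mixing is assumed. The proof combines log-concavity of first-passage laws with martingale weights that balance common input online.

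## 1 Introduction

The leaky integrate-and-fire (LIF) network is a basic model of a neural circuit [10]. Each neuron accumulates synaptic current and noise in its membrane potential, and emits a spike when the potential reaches a threshold. Extracellular recordings reveal the spikes but not the potentials. Recovering the wiring of an LIF network from spike times has therefore received sustained attention [13, 15, 22].

A basic question has remained open: how long must the recording be? To our knowledge, no finite-sample recovery guarantee is known for noisy LIF networks. Guarantees exist for models with an explicit firing intensity, such as Hawkes processes, but an LIF spike is the first passage of a hidden diffusion. Fitting a surrogate model does not resolve the issue, since model mismatch in a recurrent network can produce systematic false connections [6].

In this paper we determine the optimal recording time. To examine a possible synapse from $j$ to $i$, we compare how often $i$ fires after $j$ has fired and after $j$ has been silent. Common input confounds this comparison. We remove it by weighting the observations so that a large family of forecasts of $i$ is balanced between the two groups. Forecasts learned without sparsity have error of order $T^{-1/4}$ after time $T$, which is too large. However, log-concavity of the first-passage law implies that their *tangent planes* have error of order $T^{-1/2}$. Balancing the tangent planes gives the optimal rate.

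**Contributions.** (1) We give a polynomial-time algorithm that recovers all synapses of strength at least $\varepsilon$ with probability $1-\alpha$ from a recording of length $O(\varepsilon^{-2}\log(n/(\varepsilon\alpha)))$. The bound does not depend on the degrees. (2) We show that length $\Omega(\varepsilon^{-2}\log(n/\alpha))$ is necessary, even if the potentials are observed. The bounds match whenever $\varepsilon\ge n^{-O(1)}$.

**Related Work.** Paninski, Pillow and Simoncelli [18] showed that the likelihood of a single LIF neuron is log-concave in its input. We use this fact and prove the version we need. For networks, [22] reconstructs deterministic dynamics, [15] gives algorithms based on a small-noise limit, and [13] develops likelihood methods and validates them empirically. These works do not bound the probability of incorrect recovery for a noisy network.

Finite-sample theory is available for intensity-based models [8, 11]. For Hawkes networks, time of order $\log n$ is optimal under sparsity and weak coupling [14], and polylogarithmic time suffices for sparse non-stationary networks [17]. Bounded-degree Ising models can be learned from their dynamics without mixing [4, 9]. None of these results covers LIF dynamics.

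Several of our tools come from elsewhere. Data-dependent but predictable weights in a martingale bound are used in [7] for adaptive linear models and in [24] for Hawkes networks. Balancing covariates to remove high-dimensional bias appears in [1]. Our balancing rule combines Spencer's hyperbolic cosine potential [20] with defensive forecasting [23]. Multiplicative weights under an $\ell_1$ bound were used for graphical models in [12].

## 2 Background

Let $\mathcal N_j$ be the set of spike times of neuron $j\in[n]$, where $n\ge2$. While neuron $i$ is *free*, its potential follows

$$
dV_i=(-g_iV_i+u_i(t))\,dt+\sigma_i\,dB_i,\qquad u_i(t)=\mu_i+\sum_{j=1}^n w_{ij}\sum_{s\in\mathcal N_j}\kappa_{ij}(t-s). \tag{1}
$$

Here $w_{ij}\in\mathbb R$ is the synaptic weight and $\kappa_{ij}\ge0$ is the synaptic waveform. The noise $B=(B_1,\dots,B_n)$ is a Brownian motion whose covariance $\Sigma$ has unit diagonal. Its correlations represent shared background input.

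When $V_i$ reaches $1$, the neuron spikes. Its potential is held at $0$ for a refractory period $\rho>0$, after which it is *released*. At time $0$ all neurons are free, with arbitrary potentials in $[-R,1)$ and no earlier spikes. We observe only the spike times in $[0,T]$.

The unit of time is a known lower bound on the synaptic latency. The constants $\rho$, $R\ge3$ and $\Lambda\ge1$ are known. Everything else is unknown, subject to the following conditions.

- **(A1)** $g_i,\sigma_i\in[1/R,R]$, $|\mu_i|\le R$, $\sum_j|w_{ij}|\le R$, and $\Sigma\succeq I/R$.
- **(A2)** $\kappa_{ij}(t)=e^{-t/R}\nu_{ij}((-\infty,t])$ for a signed measure $\nu_{ij}$ on $[1,\infty)$ of total variation at most $R$.
- **(A3)** $\int_0^{\Lambda+1/2}\kappa_{ij}\ge1/R$ for all $i,j$, and $\sum_i w_{ij}^2\int_0^\Lambda\kappa_{ij}^2\le R$ for all $j$.

Condition (A2) describes waveforms with latency at least $1$, bounded variation and exponential decay. Condition (A3) asks each synapse to deliver some charge by lag $\Lambda+1/2$, and bounds the outgoing strength up to lag $\Lambda$. The latter bound is vacuous when $\Lambda=1$. Appendix A gives an example.

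Let $\mathcal F_t$ be the filtration of $B$. By (A2), the inputs on $[t,t+1]$ are determined by the spikes up to time $t$. The process is therefore constructed pathwise, one unit interval at a time.

**Notation.** The letters $c,C$ denote positive constants that depend only on $(R,\rho,\Lambda)$ and may change between occurrences. Since the spikes of a neuron are $\rho$-separated, $|u_i|\le C$. For a right-continuous function on an interval, $\|v\|$ is its supremum norm plus its total variation. We write $\mathrm{KL}$ and $\mathrm{TV}$ for relative entropy and total variation distance.

### 2.1 First-passage likelihood

Consider a neuron released at time $0$ with deterministic input $u$. Its scaled distance to threshold, $X=(1-V)/\sigma$, satisfies

$$
dX=(v(t)-gX)\,dt-dB,\qquad X_0=a, \tag{2}
$$

where $a=1/\sigma$ and $v=(g-u)/\sigma$. Put $\gamma=(a,g)\in[1/R,R]^2$, and let $\tau$ be the hitting time of $0$.

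Fix a horizon $H\in[7/8,1]$. The *outcome* is $y=\tau$ if $\tau\le H$, and $y=\infty$ otherwise. Let $q_\gamma(y;v)$ be its density with respect to Lebesgue measure on $(0,H]$ plus a unit mass at $\infty$. Let $Q_\gamma(v)=\Pr(\tau\le H)$ be the firing probability.

### 2.2 Score function and tangent approximation

The score at $v$ toward another drift $v'$ is

$$
S(y)=\frac{d}{dx}\log q_\gamma\big(y;v+x(v'-v)\big)\Big|_{x=0}.
$$

**Lemma 2.1.** *The densities can be chosen so that the following hold whenever $\|v\|,\|v'\|\le C$. Write $q=q_\gamma(\cdot;v)$ and $q'=q_\gamma(\cdot;v')$.*

*(a) We have $q'/q\le C$. The score exists, is affine in $v'$, and satisfies $|S|\le C$ and $\int qS=0$.*

*(b) For each $y$, $\log q_\gamma(y;v)$ is concave in $v$.*

*(c) $\mathrm{KL}(q\|q')\le\frac12\int_0^H(v-v')^2$, and $\mathrm{TV}(q_\gamma(\cdot;v),q_{\gamma'}(\cdot;v))\le C|\gamma-\gamma'|^{1/2}$.*

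*(d) If $v'\le v$, then $Q_\gamma(v')-Q_\gamma(v)\ge c\int_0^{H-1/4}(v-v')$.*

Pinsker's inequality bounds the error of a forecast by the square root of a relative entropy. The next lemma shows that adding the score removes the square root.

**Lemma 2.2 (Tangent approximation).** *In the same setting, $S\ge\log(q'/q)$ and*

$$
\Big|Q_\gamma(v')-\int_{y\le H}q\,(1+S)\Big|\le \mathrm{KL}(q\|q').
$$

## 3 Main Results

Fix an error probability $\alpha\in(0,1/2]$ and a pair $i\ne j$. Set

$$
h=\min\{\rho,1/8\},\qquad \ell=\Lambda+2\rho+2,\qquad M=\lfloor T/\ell\rfloor,\qquad \delta=\sqrt{\frac{\log(nM/\alpha)}{M}} .
$$

We first select observations whose conditional laws have the form in Section 2.1. We then construct forecasts, and finally the weights that balance them. All proofs are in Appendix B.

### 3.1 Trials and the erased record

Call a neuron *primed at time $t$* if it spiked in $(t-\rho,\,t-\rho+h]$. Such a neuron has potential $0$ at time $t$, and is released at a known time in $(t,t+h]$.

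Block $m\in[M]$ is the interval $[(m-1)\ell,m\ell]$. Put $t_m=m\ell-1$ and $I_m=(t_m-\Lambda,t_m]$, and define

$$
G_m=\mathbf 1\{j\text{ is primed at }t_m-\Lambda,\ i\text{ is primed at }t_m\},\qquad A_m=\mathbf 1\{j\text{ spikes in }I_m\}.
$$

A block with $G_m=1$ is a *trial*. In a trial, neuron $i$ is released at some time $t_m+r_m$. Let $y_m$ be its outcome with horizon $H_m=1-r_m$, and let $Y_m=\mathbf 1\{y_m<\infty\}$. Its drift is

$$
v_m(t)=\big(g_i-u_i(t_m+r_m+t)\big)/\sigma_i,\qquad 0\le t\le H_m .
$$

Both $r_m$ and $v_m$ are $\mathcal F_{t_m}$-measurable. Hence, with $\gamma_i=(1/\sigma_i,g_i)$,

$$
y_m\mid\mathcal F_{t_m}\ \sim\ q_{\gamma_i}(\cdot\,;v_m). \tag{3}
$$

The *erased record* $(\mathcal N_l^\circ)_{l\in[n]}$ of this trial consists of all spikes up to $t_m$, except those of $j$ in $I_m$. Let $v_m^\circ$ be the drift computed from the erased record, and define the direct effect

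$$
e_m=Q_{\gamma_i}(v_m)-Q_{\gamma_i}(v_m^\circ).
$$

It vanishes if $w_{ij}=0$ or $A_m=0$. By Lemma 2.1(d), $w_{ij}e_m\ge0$. The term $Q_{\gamma_i}(v_m^\circ)$ carries the confounding that we must remove.

### 3.2 Tangent forecasts

For a neuron $l$ and a lag $d\ge1$, define a function on $[0,H_m]$ by

$$
t\mapsto\sum_{s\in\mathcal N_l^\circ}e^{-(t_m+r_m+t-s)/R}\,\mathbf 1\{t_m+r_m+t-s\ge d\}. \tag{4}
$$

Take these functions for $l\in[n]$ and $d\in\{1,1+1/M,\dots,M\}$, together with the constant $1$. Multiply each by $\pm2R^3$. Call the resulting *atoms* $\phi_{m,1},\dots,\phi_{m,K}$, where $K\le CnM^2$. For a probability vector $\theta$, put $v_m^\circ(\theta)=\sum_k\theta_k\phi_{m,k}$. Let $\Gamma$ be a grid of mesh $1/M$ in $[1/R,R]^2$.

**Lemma 3.1.** *The functions $v_m$, $v_m^\circ$ and $\phi_{m,k}$ have norm at most $C$. There are a deterministic probability vector $\theta^*$ and a point $\gamma^*\in\Gamma$ such that $|\gamma^*-\gamma_i|\le2/M$ and, in every trial, $\int(v_m^\circ(\theta^*)-v_m^\circ)^2\le C/M$.*

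We run one learner for each $\gamma\in\Gamma$ and $b\in\{0,1\}$. It holds a probability vector $\theta$, initially uniform. In trial $m$, its forecast density is $\hat q_m=q_\gamma(\cdot;v_m^\circ(\theta))$. Let $S_{m,k}$ be the score at $v_m^\circ(\theta)$ toward $\phi_{m,k}$. The learner's *tangent forecasts* are

$$
f_m^{\gamma,b,k}=\int_{y\le H_m}\hat q_m\,(1+S_{m,k}),\qquad k\in[K]. \tag{5}
$$

After seeing the outcome, the learner may update by

$$
\theta_k\ \leftarrow\ \frac{\theta_k\exp(\delta S_{m,k}(y_m))}{\sum_{k'}\theta_{k'}\exp(\delta S_{m,k'}(y_m))}. \tag{6}
$$

Learners with $b=0$ update in every trial. They are accurate when $w_{ij}$ is small. Learners with $b=1$ update only when $A_m=0$. Their guarantee is slower, but holds for all values of $w_{ij}$.

### 3.3 Balanced statistic with adapted weights

Let $f_m$ be the vector of all forecasts (5), with one extra coordinate equal to $1$. Its entries are bounded by $C$. Start from $W_0=0$, and in each trial set

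$$
p_m=\mathbf 1\{\langle\sinh(\delta W_{m-1}),f_m\rangle>0\},\qquad z_m=A_m-p_m,\qquad W_m=W_{m-1}+z_mf_m, \tag{7}
$$

where $\sinh$ acts coordinatewise. In other blocks, keep $W_m=W_{m-1}$ and set $z_m$ and the other per-trial quantities to zero. The weight $z_m$ is fixed before the outcome $y_m$. Our statistic is

$$
U_{ij}=\frac1M\sum_{m=1}^M z_mY_m .
$$

**Lemma 3.2 (Balance).** *If $\delta\le1$, then $\|W_M\|_\infty\le CM\delta$ on every sample path.*

The main theorem says that $U_{ij}$ measures the true synaptic weight, up to a positive gain.

**Theorem 3.1 (Simultaneous error bound).** *Assume (A1)–(A3). There are $c_0,c_1,C_1>0$, depending only on $(R,\rho,\Lambda)$, such that the following holds if $\delta\le c_0$. With probability at least $1-\alpha$, for every $i\ne j$ there is a random gain $\lambda_{ij}\in[c_1,C_1]$ with*

$$
|U_{ij}-\lambda_{ij}w_{ij}|\le C_1\delta .
$$

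*A randomized implementation with the same guarantee runs in time polynomial in $n$, $T$ and $\log(1/\alpha)$. The degree of the polynomial is an absolute constant.*

**Corollary 1 (Network recovery).** *Let $\varepsilon\in(0,1]$ and*

$$
T\ge C\varepsilon^{-2}\log\frac{n}{\varepsilon\alpha}.
$$

*With probability at least $1-\alpha$, every synapse reported by Algorithm 1 exists and has the reported sign, and every pair $i\ne j$ with $|w_{ij}|\ge\varepsilon$ is reported. If all nonzero weights have magnitude at least $\varepsilon$, the signed directed graph between distinct neurons is recovered exactly.*

> **Algorithm 1: Signed connectivity from spike times**
>
> **Input:** spike times on $[0,T]$, level $\alpha$, constants $R,\rho,\Lambda$.
>
> For each ordered pair $i\ne j$, initialize $W=0$ and all learners. In each trial:
>
> 1. Compute the forecasts (5) from the erased record.
> 2. Choose $z_m$ and update $W$ by (7).
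> 3. Read $y_m$. Apply (6) to the learners with $b=0$, and also to those with $b=1$ if $A_m=0$.
>
> **Output:** a synapse $j\to i$ with the sign of $U_{ij}$ whenever $|U_{ij}|>C_1\delta$.

### 3.4 Optimality

**Proposition 1 (Lower bound).** *Let $\varepsilon\le1/R$ and $\alpha\le1/8$. Suppose a procedure recovers the graph with probability at least $1-\alpha$ for every network satisfying (A1)–(A3) whose nonzero weights have magnitude at least $\varepsilon$. Then $T\ge c\,\varepsilon^{-2}\log(n/\alpha)$, even if the procedure observes all potentials.*

Thus the optimal recording time is $\Theta(\varepsilon^{-2}\log(n/\alpha))$ for $1/n\le\varepsilon\le1/R$. Hiding the potentials costs only a constant factor.

*Remark 1 (Scope).* Optimality concerns $n$, $\varepsilon$ and $\alpha$. Our constants in $(R,\rho,\Lambda)$ are large, partly because most blocks are discarded. For superpolynomially small $\varepsilon$, the two bounds differ by the $\log(1/\varepsilon)$ term. The model does not include instantaneous voltage jumps at synapses or a nonlinear leak.

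## Broader Impact

The result shows that spike times can certify the synapses of a mechanistic circuit model, despite strong recurrence and shared noise. It is a theoretical result, and we report no experiments. Unrecorded neurons enter the model only through white noise. Slowly varying hidden input could still create false connections, so biological conclusions would require checking this assumption.

## A Example: Delayed exponential synapses

Let $\kappa_{ij}(t)=\beta_{ij}e^{-\beta_{ij}(t-d_{ij})}\mathbf 1\{t\ge d_{ij}\}$, with unknown $\beta_{ij}\in[\beta_-,\beta_+]$ and $d_{ij}\in[1,d_+]$. Then $w_{ij}$ is the total charge delivered by one spike.

If $R\ge1/\beta_-$, the function $e^{t/R}\kappa_{ij}(t)$ jumps once and then decreases. Its variation is at most $2\beta_+e^{d_+/R}$, so (A2) holds for large $R$.

With $\Lambda=d_+$, the first integral in (A3) is at least $1-e^{-\beta_-/2}$. The second condition holds if $\sum_iw_{ij}^2\le2R/\beta_+$. If $d_+\le5/4$, we may instead take $\Lambda=1$, and the first integral is at least $1-e^{-\beta_-/4}$. In that case there is no restriction on outgoing strength.

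## B Proofs

### B.1 First-passage laws

We use standard facts about the three-dimensional Bessel process [19, Chapters VI, VII and XI]. Brownian motion from $a>0$, conditioned to stay positive on $[0,t]$ and to end at $z>0$, is a Bessel bridge from $a$ to $z$. Conditioned on $\tau=t$, it is the bridge with $z=0$. These bridges can be represented as

$$
X_s=\big|(1-s/t)(a,0,0)+(s/t)\xi+Z_s\big|, \tag{8}
$$

where $Z$ is a standard Brownian bridge in $\mathbb R^3$ of duration $t$, and $\xi$ is an independent vector of length $z$.

We also use log-concavity of Gaussian measures [2]: the measure of a translate of a convex Borel set is a log-concave function of the translation.

*Proof of Lemma 2.1.* **(a)** Let $\pi_a$ be the outcome density for driftless Brownian motion from $a$. Thus $\pi_a(t)=a(2\pi t^3)^{-1/2}e^{-a^2/2t}$ and $\pi_a(\infty)\ge c$. Girsanov's theorem and integration by parts give

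$$
q_\gamma(y;v)=\pi_a(y)\,\mathbb E[e^{\Phi_{y\wedge H}}\mid y], \tag{9}
$$

where the expectation is under driftless Brownian motion and

$$
\Phi_t=v(t)X_t-v(0)a-\int_{(0,t]}X\,dv-\frac g2(X_t^2-a^2-t)-\frac12\int_0^t(v-gX)^2ds .
$$

We take (9), with the bridges (8), as the definition of the density.

Let $X^*$ be the maximum of $X$ up to $y\wedge H$. Its conditional law has uniformly sub-Gaussian tails, by (8) for finite $y$ and by $\pi_a(\infty)\ge c$ otherwise. Moreover,

$$
-C(1+X^*)^2\le\Phi_{y\wedge H}\le C(1+X^*).
$$

So the expectation in (9) lies in $[c,C]$, with the lower bound given by Jensen's inequality. The derivative of $\Phi$ in the direction $v'-v$ is linear in that direction. It is bounded by $C(1+X^*)$, uniformly along $v+x(v'-v)$ for $|x|\le1$. Dominated convergence gives the claims about $S$, including $\int qS=0$.

**(b)** The unstopped solution of (2) is a fixed centered Gaussian process plus a path that is affine in $v$. Hence $q_\gamma(\infty;v)=\Pr(X>0\text{ on }[0,H])$ is log-concave in $v$.

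For $t\le H$, the reflection principle shows that killed Brownian motion has density $(2+o(1))z\,\pi_a(t)$ at position $z\downarrow0$. By (8), the bridge ending at $z$ can be coupled within distance $z$ of the bridge ending at $0$. Girsanov's theorem and dominated convergence therefore give, for the solution of (2),

$$
q_\gamma(t;v)=\lim_{x\downarrow0}x^{-2}\Pr\big(X>0\text{ on }[0,t],\ X_t\le x\big).
$$

Each event on the right is a convex set of paths, so the limit is log-concave in $v$.

**(c)** Girsanov's theorem and data processing give the first claim. They also bound the relative entropy caused by changing $g$ to $g'$ by $C(g-g')^2$.

To change $a$ to $a'=a-r$, we may assume $0<r<1/2$. The process $X_t-(r-t)_+$ solves (2) from $a'$ with a drift $v''$ satisfying $\int(v''-v)^2\le Cr$. Its outcome equals that of $X$ unless $X$ falls by $a'\ge1/R$ before time $r$. By Doob's inequality, this has probability at most $Cr$. Pinsker's inequality completes the proof.

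**(d)** Let $X$ be the unstopped solution with drift $v$, and define

$$
F(x)=\Pr\big(X>0\text{ on }[0,H-\tfrac14],\ X>x\text{ on }[H-\tfrac14,H]\big).
$$

The event is jointly convex in the path and $x$, so $F$ is log-concave [2].

Both $F(0)$ and $F(-1)-F(0)$ are at least $c$. Indeed, each corresponding event contains a tube of width $c$ around a $C$-Lipschitz path from $a$, and the Cameron–Martin formula bounds the probability of that tube below. Concavity of $\log F$ now gives $F(x)\le F(0)e^{-cx}$ for $x\ge0$.

Put $x=e^{-R}\int_0^{H-1/4}(v-v')\le C$. Changing the drift to $v'$ lowers the path everywhere, and by at least $x$ on $[H-\frac14,H]$. Thus $Q_\gamma(v')-Q_\gamma(v)\ge F(0)-F(x)\ge cx$. ∎

*Proof of Lemma 2.2.* Concavity gives $S\ge\log(q'/q)$. The function $E=q'-q(1+S)$ integrates to zero, so its integral over any set is at most $\int E_+$ in absolute value. Also

$$
E\le q'-q-q\log(q'/q).
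$$

The right side is nonnegative and integrates to $\mathrm{KL}(q\|q')$. ∎

### B.2 Approximation and balance

*Proof of Lemma 3.1.* Refractoriness and exponential decay bound the norm of (4) by $C$, uniformly in $d$. By (A2), $v_m^\circ$ is a signed mixture of these functions and the constant $1$. The mixing measure does not depend on $m$, and has total variation at most $2R^2+R^3\le2R^3$. The same representation holds for $v_m$ with the full record. This proves the norm bounds.

Round each $d\le M$ up to the grid. This changes (4) by at most $C/M$ in $L^1$. Discard each $d>M$, for which (4) is at most $Ce^{-M/R}$. Split the unused mass equally between the two constant atoms. This defines $\theta^*$. The error is bounded and has $L^1$ norm at most $C/M$, so its squared $L^2$ norm is at most $C/M$. Take $\gamma^*$ to be a nearest grid point. ∎

*Proof of Lemma 3.2.* Rule (7) ensures that $z_m\langle\sinh(\delta W_{m-1}),f_m\rangle\le0$ for either value of $A_m$. For bounded $x'$,

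$$
\cosh(x+x')\le(1+Cx'^2)\cosh x+x'\sinh x .
$$

Hence the sum of the coordinates of $\cosh(\delta W_m)$ grows by a factor of at most $1+C\delta^2$ per block. There are at most $CnM^4$ coordinates. It follows that $\delta\|W_M\|_\infty\le\log(CnM^4)+CM\delta^2\le CM\delta^2$. ∎

### B.3 Forecast error

From now on, write $w=w_{ij}$ and assume $\delta\le c_0$ for a sufficiently small $c_0$. By Azuma's inequality, a sum of $M$ martingale differences bounded by a constant is at most $CM\delta$ in absolute value, except with probability $\alpha/(100n^2)$. We exclude fewer than 50 events of this probability for each pair, and state the remaining bounds outside them.

In a trial, let $q_m^*=q_{\gamma^*}(\cdot;v_m^\circ(\theta^*))$. Let $\hat q_m^b$ be the forecast density of learner $(\gamma^*,b)$, and put $D_m^b=\mathrm{KL}(\hat q_m^b\|q_m^*)$. Lemma 2.1(a) gives $D_m^b\le C$.

**Lemma B.1.** *We have*

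$$
\sum_mG_mD_m^0\le CM(\delta+w^2),\qquad \sum_mG_m(1-A_m)D_m^1\le CM\delta .
$$

*Proof.* Fix $b$, and let $\chi_m$ indicate that the learner updates. This variable is $\mathcal F_{t_m}$-measurable.

For gains bounded by $C$, the rule (6) has regret at most $\delta^{-1}\log K+CM\delta$ [5, Theorem 2.2]. The scores $S_{m,k}$ average to zero under the current $\theta$. Writing $S_m^*=\sum_k\theta_k^*S_{m,k}$, which is the score toward $v_m^\circ(\theta^*)$, we obtain

$$
\sum_m\chi_mS_m^*(y_m)\le CM\delta .
$$

Define $\tilde q_m=q_{\gamma^*}(\cdot\,;v_m^\circ(\theta^*)+v_m-v_m^\circ)$. By (3), Lemma 3.1 and Lemma 2.1(c), it is within $CM^{-1/2}\le C\delta$ of the conditional law of $y_m$ in total variation. Since $|v_m-v_m^\circ|\le C|w|A_m$, we also have

$$
\mathrm{KL}(\tilde q_m\|q_m^*)\le Cw^2A_m .
$$

Azuma's inequality gives $\sum_m\chi_m\int\tilde q_mS_m^*\le CM\delta$. By Lemma 2.2,

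$$
\int\tilde q_mS_m^*\ge \mathrm{KL}(\tilde q_m\|\hat q_m^b)-\mathrm{KL}(\tilde q_m\|q_m^*).
$$

The three densities here have bounded ratios, so their relative entropies are comparable to squared Hellinger distances. The triangle inequality gives

$$
D_m^b\le C\,\mathrm{KL}(\tilde q_m\|\hat q_m^b)+C\,\mathrm{KL}(\tilde q_m\|q_m^*).
$$

Therefore $\sum_m\chi_mD_m^b\le CM\delta+Cw^2\sum_m\chi_mA_m$. The last sum is at most $M$ for $b=0$, and is zero for $b=1$. ∎

### B.4 Trials and overlap

We must show that trials are frequent, and that the other neurons cannot fully predict the spikes of $j$. We use two tools.

**Steering one neuron.** Fix a neuron, times $t'\le t''\le t'+\ell$, and a constant $L$. Let $K_1$ exceed the uniform bound on $|u|$ by $1$. The *quiet event* is

$$
|\sigma(B(t)-B(t'))+K_1(t-t')|\le1/8\qquad\text{for all }t\in[t',t''].
$$

It has probability at least $c$. On this event, whenever the neuron is free with $V\ge0$ throughout $[s,t]\subset[t',t'']$,

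$$
V(t)-V(s)\le-(t-s)+1/4 .
$$

So the potential cannot climb from $0$ to $1$, and there is no spike in $(t'+1/4,t'']$. If the neuron is refractory at $t'$, there is no spike in $(t',t'']$.

If also $V(t')\ge-L$, then $V(t'')\ge-L-C$, because the leak pushes upward when $V<0$. Suppose the neuron is free at $t''$. The *kick event* $\sigma(B(t''+h)-B(t''))\ge K_2$ then forces a spike in $(t'',t''+h]$, for a large enough constant $K_2$. Together, the two events have probability at least $c$. They depend only on this neuron's noise, and their consequences hold whatever the other neurons do.

**Correlated noise.** Consider the noise increments on a fixed interval. If $\psi\in[0,1]$ depends only on $(B_l)_{l\ne j}$ and the event $E'$ depends only on $B_j$, then

$$
\mathbb E[\psi\mathbf 1_{E'}]\ge\big(\mathbb E\psi\cdot\Pr(E')\big)^{2R}. \tag{10}
$$

To see this, write $B_j=\omega B'+\sqrt{1-\omega^2}B''$. Here $B',B''$ are standard Brownian motions, $B'$ is determined by the other coordinates, and $B''$ is independent of them. By (A1), $1-\omega^2\ge1/R$. The case $\omega=0$ is immediate.

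For $\omega\in(0,1)$, reverse hypercontractivity [3, 16] states that $\mathbb E[F_1F_2]\ge\|F_1\|_{1-\omega}\|F_2\|_{1-\omega}$ for nonnegative functions of two $\omega$-correlated standard Gaussian vectors. It extends to bounded functions of Brownian paths by finite-dimensional approximation. Apply it to $\mathbb E[\psi\mid B']$ and $\mathbf 1_{E'}$. Since $1-\omega\ge1/(2R)$, we have $\|F\|_{1-\omega}\ge(\mathbb EF)^{2R}$ for $F\in[0,1]$, which gives (10).

**Lemma B.2.** *We have $\sum_mG_m\ge cM$.*

*Proof.* For neuron $i$ or $j$, define

$$
\zeta_k=\sup_{(k-1)\ell\le s\le k\ell}\Big|\sigma\int_s^{k\ell}e^{-g(k\ell-t)}dB(t)\Big| .
$$

These variables are independent, and $\mathbb Ee^{\zeta_k}\le C$. If $V(m\ell)<0$, solve (1) from the last time the potential was zero, or from time $0$ if there is no such time. This gives

$$
\max\{-V(m\ell),0\}\le C+\sum_{k\le m}e^{-g\ell(m-k)}\zeta_k .
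$$

By Chernoff's bound, $\sum_{k\le M}\zeta_k\le CM$ except with probability $e^{-M}\le\alpha/(100n^2)$. Hence, for a large constant $L$, at least half of the blocks start with $V_i,V_j\ge-L$.

In such a block, the two spike intervals required for $G_m=1$ begin at least $\rho+1$ after the start. The quiet event from the start of the block therefore leaves each neuron free when its interval begins, and a kick produces the required spike. By (10), $\Pr(G_m=1\mid\mathcal F_{(m-1)\ell})\ge c$ in these blocks. Azuma's inequality finishes the proof. ∎

Let $\mathcal G_m$ be generated by $\mathcal F_{t_m-\Lambda}$ and the spikes in $I_m$ of all neurons other than $j$. The variables $G_m$, $p_m$ and $D_m^b$ are $\mathcal G_m$-measurable, because they use only earlier blocks and the erased record.

**Lemma B.3 (Overlap).** *Let $\psi_m\in[0,G_m]$ be $\mathcal G_m$-measurable. Let $E_m$ be either $\{A_m=0\}$, or the event that $j$ spikes in a given deterministic interval $(t'',t''+h]\subset[t_m-\Lambda+1/8,\,t_m]$. Then*

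$$
\frac1M\sum_m\psi_m\le C\Big(\frac1M\sum_m\psi_m\mathbf 1_{E_m}+\delta\Big)^{1/(8R)} .
$$

*Proof.* Condition on $\mathcal F_{t_m-\Lambda}$. We may assume that $j$ is primed at that time, since otherwise $\psi_m=0$. For $t\in I_m$, set $\eta_j(t)=0$ and

$$
\eta_l(t)=\frac{w_{lj}}{\sigma_l}\sum_{s\in\mathcal N_j\cap I_m}\kappa_{lj}(t-s),\qquad l\ne j .
$$

This process is predictable. Neuron $j$ has at most $\Lambda/\rho+1$ spikes in $I_m$, so (A1) and (A3) give $\int_{I_m}\eta^\top\Sigma^{-1}\eta\,dt\le C$.

By Girsanov's theorem, there is a measure $\Pr^\circ$ under which $B^\circ=B+\int\eta\,dt$ is a Brownian motion with covariance $\Sigma$ on $I_m$. The density of each measure with respect to the other has bounded second moment. Cauchy–Schwarz gives, for any random variable $F\in[0,1]$,

$$
(\mathbb EF)^2\le C\,\mathbb E^\circ F,\qquad(\mathbb E^\circ F)^2\le C\,\mathbb EF. \tag{11}
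$$

Written in terms of $B^\circ$, the equations for the neurons $l\ne j$ do not involve the spikes of $j$ in $I_m$. So $\psi_m$ is a function of the increments of $(B_l^\circ)_{l\ne j}$.

Neuron $j$ is refractory at $t_m-\Lambda$ and is released within time $1/8$. By steering, $E_m$ contains an event of $\Pr^\circ$-probability at least $c$ that depends only on $B_j^\circ=B_j$. Applying (11), then (10), then (11), we get

$$
\mathbb E[\psi_m\mathbf 1_{E_m}]\ge c\,(\mathbb E^\circ[\psi_m\mathbf 1_{E_m}])^2\ge c\,(\mathbb E^\circ\psi_m)^{4R}\ge c\,(\mathbb E\psi_m)^{8R}.
$$

Average these conditional inequalities over $m$ and use Jensen's inequality. Two applications of Azuma's inequality replace the averaged conditional expectations by realized averages, with error $C\delta$. ∎

### B.5 Main theorem

*Proof of Theorem 3.1.* Decompose

$$
MU_{ij}=\sum_mz_m\big(Y_m-Q_{\gamma_i}(v_m)\big)+\sum_mz_mQ_{\gamma_i}(v_m^\circ)+\sum_mz_me_m .
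$$

**Noise.** The weight $z_m$ is $\mathcal F_{t_m}$-measurable. By (3) and Azuma's inequality, the first sum is at most $CM\delta$ in absolute value.

**Confounding.** For either value of $b$, Lemmas 2.1(c), 2.2 and 3.1 give, in each trial,

$$
\Big|Q_{\gamma_i}(v_m^\circ)-\sum_k\theta_k^*f_m^{\gamma^*,b,k}\Big|\le D_m^b+C\delta .
$$

The vector $\theta^*$ does not depend on $m$. By Lemma 3.2, the second sum is therefore at most $CM\delta+\min_b\sum_mG_mD_m^b$ in absolute value.

For $b=0$ we use Lemma B.1. For $b=1$ we combine Lemma B.1 with Lemma B.3, taking $\psi_m=G_mD_m^1/C$ and $E_m=\{A_m=0\}$. This gives $\sum_mG_mD_m^1\le CM\delta^{1/(8R)}$. Hence

$$
\frac1M\Big|\sum_mz_mQ_{\gamma_i}(v_m^\circ)\Big|\le C\delta+C\min\{w^2,\delta^{1/(8R)}\}\le C\delta+C|w|\,\delta^{1/(16R)}. \tag{12}
$$

**Signal.** If $w=0$, the third sum vanishes and the error bound follows. Suppose $w\ne0$. Since $e_m=0$ when $A_m=0$, we have $z_me_m=G_m(1-p_m)e_m$. Lemma 2.1(c,d) and Pinsker's inequality give $0\le e_m/w\le C$.

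Lemma B.2 and Lemma B.3 with $\psi_m=G_m$ give $\sum_mG_m(1-A_m)\ge cM$. The constant coordinate in Lemma 3.2 gives $|\sum_mz_m|\le CM\delta$. Therefore

$$
\sum_mG_m(1-p_m)=\sum_mG_m(1-A_m)+\sum_mz_m\ge cM .
$$

By (A3), some interval $[d,d+1/8]\subset[1,\Lambda+1/2]$ carries mass at least $1/(8\Lambda R)$ of $\kappa_{ij}$. Let $E_m$ be the event that $j$ spikes in

$$
(t_m+\tfrac12-d,\ t_m+\tfrac12-d+h]\subset[t_m-\Lambda+\tfrac18,\ t_m].
$$

Such a spike delivers that mass during $[t_m+\frac12,t_m+\frac34]$. So Lemma 2.1(d) gives $e_m/w\ge c$ in every trial where $E_m$ occurs. Lemma B.3 with $\psi_m=G_m(1-p_m)$ gives $\sum_mG_m(1-p_m)\mathbf 1_{E_m}\ge cM$. It follows that

$$
\frac1M\sum_mz_me_m=\lambda'w\quad\text{for some }\lambda'\in[c,C].
$$

For small enough $c_0$, the last term in (12) is at most $\lambda'|w|/2$, and can be absorbed into the gain. A union bound over the pairs proves the error bound with probability at least $1-\alpha/2$.

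**Computation.** We count operations on real numbers and draws of Gaussian variables. The algorithm needs polynomially many scores and forecasts. It suffices to compute each to accuracy $1/M$ and clip it to its known bounded range. This changes the regret bound and the balance bound by $O(1)$, and affects nothing else.

By (9), a score at a finite $y$ is a ratio of two expectations over a Bessel bridge, with denominator at least $c$. For $y=\infty$, use the identity

$$
\mathbb E[\mathbf 1\{\tau>H\}F(X)]=\mathbb E^{\mathrm{Bes}}[(a/X_H)F(X)],
$$

where $X$ on the right is the modulus of a Brownian motion in $\mathbb R^3$ started at distance $a$ from the origin [19]. This also yields the forecasts, since (5) equals $1-\hat q_m(\infty)(1+S_{m,k}(\infty))$.

All the integrands have bounded variance, because $X^*$ is sub-Gaussian and $1/X_H$ has a bounded moment of order $5/2$. Inside the integrals defining $\Phi$ and its derivative, replace $X$ by a step interpolation of mesh $\Delta$. By the Brownian modulus of continuity, this changes each expectation by $O(\Delta^{1/3})$. The resulting integrals are explicit, since each drift is a constant plus a piecewise exponential function with polynomially many pieces.

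Median-of-means Monte Carlo with fresh samples therefore achieves all the required accuracies in polynomial time, with total failure probability at most $\alpha/2$. Including its independent random seeds in $\mathcal F_0$ preserves every measurability statement above. ∎

*Proof of Corollary 1.* The assumption on $T$ gives $\delta\le c_0$ and $2C_1\delta<c_1\varepsilon$. If $|U_{ij}|>C_1\delta$, Theorem 3.1 shows that $w_{ij}$ is nonzero and has the sign of $U_{ij}$. If $|w_{ij}|\ge\varepsilon$, then $|U_{ij}|\ge c_1\varepsilon-C_1\delta>C_1\delta$. ∎

### B.6 Lower bound

*Proof of Proposition 1.* Take $\Sigma=I$, $g_i=\sigma_i=1$, $\mu_i=V_i(0)=0$, and $\kappa_{ij}(t)=Re^{-t/R}\mathbf 1\{t\ge1\}$. Let $P_0$ be the law of all potentials on $[0,T]$ when every weight is zero. For $j=2,\dots,n$, let $P_j$ be the law when the only nonzero weight is $w_{1j}=\varepsilon$. These networks satisfy (A1)–(A3).

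Under $P_j$, the input to neuron $1$ is bounded by $C\varepsilon$. Girsanov's theorem gives $\mathrm{KL}(P_j\|P_0)\le C\varepsilon^2T$. The procedure distinguishes all these laws with error at most $\alpha$. Fano's inequality and the Bretagnolle–Huber inequality [21, Chapter 2] give, respectively,

$$
C\varepsilon^2T\ge(1-\alpha)\log(n-1)-\log2,\qquad C\varepsilon^2T\ge\log\frac1{4\alpha}.
$$

For $\alpha\le1/8$, these together imply $T\ge c\,\varepsilon^{-2}\log(n/\alpha)$. ∎
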